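# Online Multi-Kernel Learning with Graph-Structured Feedback: Counterexamples and a Short Regret Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning (MKL) becomes cheaper when only a few kernels are evaluated per sample. The OMKL-GF algorithm of Ghari and Shen (2020) selects these kernels through a random bipartite graph, and their main theorem bounds its regret. We show that this theorem is false for the algorithm as printed, if its constant is independent of the horizon and the tuning parameters. Two Gaussian kernels and a regularized least-squares loss already give linear regret. We then repair three steps of the algorithm. For the repaired algorithm, with a fixed data sequence and convex losses whose values and gradients are bounded along the iterates, we prove the claimed bound on expected regret, with no term enlarged and a smaller failure probability. The proof uses one potential function and one scalar moment estimate. The bound fails if any one repair is omitted.

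## 1. Introduction

Many learning tasks require predicting a label $y_t\in\mathbb R$ from an input $\mathbf x_t\in\mathbb R^d$ as samples arrive. Random features (RFs) allow kernel methods to do so at a fixed cost per sample (Rahimi & Recht, 2007). When a suitable kernel is unknown, one can run a learner for each kernel in a dictionary and combine their predictions (Shen et al., 2019).

For large dictionaries, it is attractive to evaluate only some of the learners. Yang et al. (2012) sample one kernel per round, and Li and Liao (2022) improve the guarantees in that setting. OMKL-GF (Ghari & Shen, 2020) samples a subset through a time-varying graph. Theorem 2 of that paper asserts a bound that yields $\mathcal O(T^{5/6})$ regret.

The aim here is a simpler proof of that bound. **For the printed algorithm this aim cannot be met, because the statement is false.** What is proved instead is the following.

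**c1)** The printed algorithm has linear regret on an instance with two Gaussian kernels, under its recommended tuning (Theorem 3(i)).

**c2)** After three repairs, the claimed bound on expected regret holds for all graph sizes and tuning parameters, under the convexity and boundedness conditions (a1)–(a3) of Section 4 (Theorem 2). Appendices A and B contain the entire proof, which cites no regret bound or RF approximation theorem.

**c3)** None of the repairs can simply be dropped (Theorem 3). Two of these three examples use cosine kernels, which satisfy (a3) but are not integrable.

## 2. Preliminaries

The samples $\{(\mathbf x_t,y_t)\}_{t=1}^T$ are fixed in advance. Let $\kappa_1,\dots,\kappa_N$ be shift-invariant kernels with reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_N$. The loss of $f\in\mathcal H_n$ is

$$\mathcal L(f(\mathbf x_t),y_t)=\mathcal C(f(\mathbf x_t),y_t)+\lambda\Omega(\|f\|_{\mathcal H_n}^2),$$

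where $\mathcal C$ is a real-valued cost, $\lambda\ge0$, and $\Omega$ is non-decreasing. Let $f_n^*$ minimize the cumulative loss over $\mathcal H_n$, and let $f^*$ be the best of these minimizers. Projection onto the span of the functions $\kappa_n(\cdot-\mathbf x_\tau)$ preserves values at the samples and does not increase the norm. Thus, for the best index $n$, we may write

$$f^*(\mathbf x)=\sum_{\tau=1}^T\alpha_\tau\kappa_n(\mathbf x-\mathbf x_\tau),\qquad A:=\sum_{\tau=1}^T|\alpha_\tau|,\tag{1}$$

taking $\boldsymbol\alpha=\mathbf 0$ if $f^*=0$. We call $A$ the coefficient sum.

### 2.1. Random Feature Approximation

By Bochner's theorem, a continuous shift-invariant kernel with $\kappa_n(\mathbf 0)=1$ satisfies $\kappa_n(\boldsymbol\Delta)=\mathbb E\cos(\mathbf v^\top\boldsymbol\Delta)$ for some random vector $\mathbf v$. Put $\sigma_n^2=\mathbb E\|\mathbf v\|^2$. Given independent copies $\mathbf v_1,\dots,\mathbf v_D$, define

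$$\mathbf z_n(\mathbf x)=D^{-1/2}\big(\sin\mathbf v_i^\top\mathbf x,\ \cos\mathbf v_i^\top\mathbf x\big)_{i=1}^D.$$

Then

$$\|\mathbf z_n(\mathbf x)\|=1,\qquad \mathbf z_n(\mathbf x)^\top\mathbf z_n(\mathbf x')=\frac1D\sum_{i=1}^D\cos\mathbf v_i^\top(\mathbf x-\mathbf x').\tag{2}$$

The loss of $\boldsymbol\theta\in\mathbb R^{2D}$ is $\mathcal L_{n,t}(\boldsymbol\theta):=\mathcal C(\boldsymbol\theta^\top\mathbf z_n(\mathbf x_t),y_t)+\lambda\Omega(\|\boldsymbol\theta\|^2)$.

## 3. Online MKL with Graph Feedback

### 3.1. Graph-Structured Kernel Selection

We first recall Algorithms 1 and 2 of Ghari and Shen (2020). The parameters are integers $J,M\ge1$, a step size $\eta>0$, and an exploration rate $\eta_e\in(0,1]$. Put $b=\lfloor\log_2J\rfloor$ and $\gamma=\eta/2^b$. Initially $w_{n,1}=1$ and $\boldsymbol\theta_{n,1}=\mathbf 0$. With $\omega_{n,t}=w_{n,t}/\sum_mw_{m,t}$, round $t$ has four steps.

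*Graph.* Each selective node $j\in\{1,\dots,J\}$ makes $M$ independent draws from the distribution

$$p_{t,j}^{(n)}=(1-\eta_e^j)\,\omega_{n,t}+\eta_e^j/N.\tag{3}$$

The graph $G_t$ joins node $j$ to the kernels it drew.

*Selection.* Let $u_{j,t}$ be the sum of $w_{n,t}$ over the neighbors of node $j$. One node is chosen with probabilities

$$p_{j,t}=(1-\eta_e)\frac{u_{j,t}}{\sum_iu_{i,t}}+\frac{\eta_e}J.\tag{4}$$

Its set of neighbors is $\mathcal S_t$.

*Prediction.* The output is

$$\hat f_t(\mathbf x_t)=\sum_{n\in\mathcal S_t}\bar w_{n,t}\boldsymbol\theta_{n,t}^\top\mathbf z_n(\mathbf x_t),\qquad\bar w_{n,t}=\frac{w_{n,t}}{\sum_{m\in\mathcal S_t}w_{m,t}}.\tag{5}$$

Its loss $\mathcal L(\hat f_t(\mathbf x_t),y_t)$ is its cost plus the $\bar w$-average of the regularization terms.

*Update.* Set

$$q_{n,t}=\sum_jp_{j,t}\big(1-(1-p_{t,j}^{(n)})^M\big),\qquad\xi_{n,t}=\frac{\mathbb 1\{n\in\mathcal S_t\}}{q_{n,t}},\tag{6}$$

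and update

$$w_{n,t+1}=w_{n,t}e^{-\gamma\xi_{n,t}\mathcal L_{n,t}(\boldsymbol\theta_{n,t})},\qquad
\boldsymbol\theta_{n,t+1}=\boldsymbol\theta_{n,t}-\eta\mathbb 1\{n\in\mathcal S_t\}\nabla\mathcal L_{n,t}(\boldsymbol\theta_{n,t}).$$

The term $j=1$ of (6) shows that

$$q_{n,t}\ge q_0:=\frac{\eta_e^2}{NJ}.\tag{7}$$

### 3.2. Three Repairs

**(r1) Select the node before redrawing the graph.** Compute $u_{j,t}$ from the neighbors in $G_{t-1}$, and take $p_{j,1}=1/J$. The set $\mathcal S_t$ is still read from $G_t$. This makes (6) the true probability that $n\in\mathcal S_t$, given the past. The chosen node now determines only the exploration level. Nothing changes when $J=1$.

**(r2) Average the draws.** In (5), let $\bar w_{n,t}$ be the fraction of the chosen node's $M$ draws that equal $n$. The draws already favor heavy kernels, and the printed rule applies that preference twice. Nothing changes when $M=1$.

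**(r3) Weight the gradient step.** Multiply the printed step by $q_0/q_{n,t}\le1$, so that

$$\boldsymbol\theta_{n,t+1}=\boldsymbol\theta_{n,t}-\mu\,\xi_{n,t}\nabla\mathcal L_{n,t}(\boldsymbol\theta_{n,t}),\qquad\mu:=\eta q_0.\tag{8}$$

The *repaired algorithm* is OMKL-GF with (r1)–(r3).

**Computational Complexity.** The repairs introduce no new parameter, and the cost per round remains $\mathcal O(dDM+JN)$.

**Comparison with Online Kernel Selection.** For $J=M=1$, the repaired algorithm is that of Yang et al. (2012) run on random features. Importance-weighted gradients also appear in the follow-up work of Ghari and Shen (2021). No claim is made here about the algorithms of that work or its journal version.

## 4. Regret Analysis

The analysis uses the following conditions.

**(a1)** Each $\mathcal L_{n,t}$ and each $\mathcal C(\cdot,y_t)$ is convex.

**(a2)** The iterates stay in a ball on which $\mathcal L_{n,t}\in[0,1]$ and $\|\nabla\mathcal L_{n,t}\|\le L$, where $L>0$.

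**(a3)** The kernels are continuous and shift-invariant, $\kappa_n(\mathbf 0)=1$, and $\|\mathbf x_t\|\le1$.

These are the conditions of Ghari and Shen (2020), with their implicit parts written out. Their use of Jensen's inequality needs a convex cost, their bounds must apply to the iterates, and RFs need continuous kernels.

Define the expected regret

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mathcal L(\hat f_t(\mathbf x_t),y_t)-\sum_{t=1}^T\mathcal L(f^*(\mathbf x_t),y_t),$$

where the expectation is over graphs and selected nodes, with the features held fixed. Ghari and Shen condition each summand on earlier losses and describe their result as regret in expectation. We accordingly read their Theorem 2 as the claim that

$$\mathcal R_T<\frac{2^b}\eta\ln N+\frac{NJ(1+\epsilon)C^2}{2\eta\eta_e^2}+\frac{\eta L^2T}2+\eta_eJT+\epsilon LTC+\frac{\eta N^2JT}{2^{b+1}\eta_e^2}\tag{9}$$

with probability at least

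$$1-2^8\Big(\frac{\sigma_n}\epsilon\Big)^2\exp\Big(-\frac{D\epsilon^2}{4d+8}\Big),\tag{10}$$

where $n$ is the best index and $C$ is a constant.

The first step compares the repaired algorithm with a fixed RF predictor.

**Lemma 1.** *Under (a1) and (a2), for every $n$ and $\boldsymbol\theta\in\mathbb R^{2D}$, the repaired algorithm satisfies*

$$\mathbb E\sum_{t=1}^T\mathcal L(\hat f_t(\mathbf x_t),y_t)-\sum_{t=1}^T\mathcal L_{n,t}(\boldsymbol\theta)<\frac{2^b}\eta\ln N+\frac{NJ\|\boldsymbol\theta\|^2}{2\eta\eta_e^2}+\frac{\eta L^2T}2+\eta_eT+\frac{\eta NJT}{2^{b+1}\eta_e^2}.$$

*Proof.* See Appendix A.

The constant $C$ can be made explicit. Let $K_1$ be a common Lipschitz constant of the costs $\mathcal C(\cdot,y_t)$ on $[-A,A]$. Let $K_2$ be one for $\lambda\Omega$ on $[\|f^*\|_{\mathcal H_n}^2,A^2]$. Set

$$C=\max\{A,\ (K_1A+K_2A^2)/L\}.\tag{11}$$

Both Lipschitz constants are finite under (a1), since finite convex functions are locally Lipschitz. For $K_2$, restricting $\mathcal L_{n,t}$ to a line through the origin orthogonal to $\mathbf z_n(\mathbf x_t)$ shows that $r\mapsto\lambda\Omega(r^2)$ is convex. Hence $\lambda\Omega$ is locally Lipschitz on $(0,\infty)$. For an unregularized $L$-Lipschitz loss, $C=A$, which is the constant in the analysis of Shen et al. (2019).

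**Theorem 2.** *Assume (a1)–(a3). Let $n$ be the best index, let $C$ be given by (11), and let $\epsilon>0$. With probability at least*

$$1-\frac{32\min\{1,4\sigma_n^2\}}{D\epsilon^2}\exp\Big(-\frac{D\epsilon^2}8\Big)\tag{12}$$

*over the features, the repaired algorithm satisfies*

$$\mathcal R_T<\frac{2^b}\eta\ln N+\frac{NJC^2}{2\eta\eta_e^2}+\frac{\eta L^2T}2+\eta_eT+\epsilon LTC+\frac{\eta NJT}{2^{b+1}\eta_e^2}.\tag{13}$$

*In particular, it satisfies (9) with probability at least (10).*

*Proof.* See Appendix B.

For bounded $C$, the choice $\eta=\epsilon=T^{-1/2}$ and $\eta_e=T^{-1/6}$ gives $\mathcal R_T=\mathcal O(T^{5/6})$. The failure probability is at most $32e^{-D\epsilon^2/8}/(D\epsilon^2)$ in every dimension. This remains informative when $\sigma_n=\infty$, as for Laplacian kernels, where (10) is vacuous.

**Comparison with Earlier Analyses.** The form of (10) comes from the uniform kernel approximation theorem of Rahimi and Recht (2007), also used by Shen et al. (2019). That theorem requires a covering net, a union bound, and control of a random Lipschitz constant. Appendix B removes all three. The regret involves only one fixed weighted average of kernel errors, so Jensen's inequality reduces the problem to a single scalar error.

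Approximating only the comparator is an idea of Rahimi and Recht (2008), used online by Li and Liao (2022) and by Rokhlin and Gurtovaya (2025). The estimate here is arranged to recover (10) for every $\sigma_n$ and $\epsilon$. Appendix A merges the standard potentials of Auer et al. (2002) and Zinkevich (2003) into one telescoping sum, and no novelty is claimed for those potentials.

## 5. Counterexamples

Fix an algorithm, a dictionary and a loss. Say that *the bound fails* if, for every constant $C$, there are $T,D,\eta,\eta_e,\epsilon$ and a fixed data sequence such that:

- conditions (a1)–(a3) hold with $L\le4$;
- every $f_n^*$ has coefficient sum at most $1$;
- the probability of (9) is smaller than (10).

Allowing $C$ to depend freely on $T$ or $\epsilon$ would make (9) trivial and would give no regret rate.

**Theorem 3.** *The bound fails in each of the following cases.*

*(i) Repair (r1) is omitted, with or without (r3). Here $N=J=2$, $M=1$, the kernels are any two Gaussian kernels on $\mathbb R$ with different bandwidths, and the loss is least squares with regularizer $30\|\boldsymbol\theta\|^2$. One may take $\eta=\epsilon=T^{-1/2}$ and $\eta_e=T^{-1/6}$.*

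*(ii) Repair (r2) is omitted, with or without (r3). Here $N=3$, $J=1$, $M=2$, with cosine kernels and a smoothed absolute loss.*

*(iii) Repair (r3) is omitted. Here $N=2$, $J=M=1$, with cosine kernels and the least-squares loss.*

*Proof.* See Appendix C.

Since (r1) has no effect for $J=1$, and (r2) none for $M=1$, each case covers both the printed algorithm and the algorithm with the other two repairs. Case (i) also refutes (9) if its left side is read as a sum of conditional expectations.

In (i), biased loss estimates keep restoring weight to the worse kernel. In (ii), the expected mixture weights do not form a gradient field, so cycling the losses accumulates regret. Related circulation arguments for gradient descent appear in Barakat et al. (2026) and Soleymani et al. (2026). In (iii), a rarely selected kernel learns too slowly, a difficulty known from combining bandit algorithms (Agarwal et al., 2017).

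## 6. Conclusion

The published regret bound does not hold for OMKL-GF as printed. Under (a1)–(a3), it holds for the expected regret after three repairs that preserve the computational cost, and it fails if any one of them is left out. Its proof then needs only a telescoping potential and a scalar moment estimate.

## References

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. Corralling a band of bandit algorithms. In *COLT*, 2017.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., and Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

Ghari, P. M. and Shen, Y. Online multi-kernel learning with graph-structured feedback. In *ICML*, PMLR 119:3474–3483, 2020.

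Ghari, P. M. and Shen, Y. Graph-aided online multi-kernel learning. arXiv:2102.04690, 2021. Journal version: *JMLR*, 24(21):1–44, 2023.

Kushner, H. J. and Yin, G. G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

Li, J. and Liao, S. Improved regret bounds for online kernel selection under bandit feedback. In *ECML-PKDD*, 2022. arXiv:2303.05018.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NIPS*, 2007.

Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *NIPS*, 2008.

Rokhlin, D. B. and Gurtovaya, O. V. Random feature-based double Vovk-Azoury-Warmuth algorithm for online multi-kernel learning. arXiv:2503.20087, 2025.

Shen, Y., Chen, T., and Giannakis, G. B. Random feature-based online multi-kernel learning in environments with unknown dynamics. *JMLR*, 20(1):773–808, 2019.

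Soleymani, A., Farina, G., and Jaillet, P. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

Yang, T., Mahdavi, M., Jin, R., Yi, J., and Hoi, S. C. H. Online kernel selection: Algorithms and evaluations. In *AAAI*, 2012.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Proof of Lemma 1

Let $\mathbb E_t$ condition on all rounds before $t$. Drop the index $t$ where it is clear, and write $l_m=\mathcal L_{m,t}(\boldsymbol\theta_{m,t})\in[0,1]$.

By (r1), the selected node is conditionally independent of $G_t$. Thus (6) and (7) give $\mathbb E_t\xi_m=1$ and $\mathbb E_t\xi_m^2\le1/q_0$. Convexity of the cost, (r2) and (3) give

$$\mathbb E_t\mathcal L(\hat f_t(\mathbf x_t),y_t)\le\sum_jp_{j,t}\sum_mp_{t,j}^{(m)}l_m<\sum_m\omega_ml_m+\eta_e,\tag{14}$$

because $(p_{t,j}^{(m)}-\omega_m)l_m<\eta_e/N$ for every $j$ and $m$.

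Consider the potential

$$\Phi_t=\frac1\gamma\ln\frac1{\omega_{n,t}}+\frac{\|\boldsymbol\theta_{n,t}-\boldsymbol\theta\|^2}{2\mu}\ge0.$$

With $\mathbf g=\nabla\mathcal L_{n,t}(\boldsymbol\theta_{n,t})$, the weight update and (8) yield

$$\begin{aligned}\Phi_{t+1}-\Phi_t&=\xi_n\big[l_n+\mathbf g^\top(\boldsymbol\theta-\boldsymbol\theta_{n,t})\big]+\frac\mu2\xi_n^2\|\mathbf g\|^2+\frac1\gamma\ln\sum_m\omega_me^{-\gamma\xi_ml_m}\\&\le\xi_n\mathcal L_{n,t}(\boldsymbol\theta)+\frac{\mu L^2}2\xi_n^2-\sum_m\omega_m\xi_ml_m+\frac\gamma2\sum_m\omega_m\xi_m^2.\end{aligned}$$

The inequality uses convexity, $\ln x\le x-1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Taking $\mathbb E_t$ and applying (14) gives

$$\mathbb E_t\mathcal L(\hat f_t(\mathbf x_t),y_t)-\mathcal L_{n,t}(\boldsymbol\theta)<\Phi_t-\mathbb E_t\Phi_{t+1}+\eta_e+\frac{\mu L^2+\gamma}{2q_0}.$$

Take expectations and sum over $t$. The potentials contribute at most $\Phi_1=(\ln N)/\gamma+\|\boldsymbol\theta\|^2/(2\mu)$. Substituting $\gamma$, $\mu$ and $q_0$ proves the lemma. ∎

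## B. Proof of Theorem 2

Apply Lemma 1 to $\boldsymbol\theta=\sum_\tau\alpha_\tau\mathbf z_n(\mathbf x_\tau)$, which has $\|\boldsymbol\theta\|\le A\le C$. Define the kernel errors

$$Z_{t\tau}=\mathbf z_n(\mathbf x_t)^\top\mathbf z_n(\mathbf x_\tau)-\kappa_n(\mathbf x_t-\mathbf x_\tau).$$

By (1),

$$\boldsymbol\theta^\top\mathbf z_n(\mathbf x_t)-f^*(\mathbf x_t)=\sum_\tau\alpha_\tau Z_{t\tau},\qquad\|\boldsymbol\theta\|^2-\|f^*\|_{\mathcal H_n}^2=\sum_{t,\tau}\alpha_t\alpha_\tau Z_{t\tau}.$$

Both predictions lie in $[-A,A]$, and $\Omega$ is non-decreasing. Therefore

$$\sum_t\big[\mathcal L_{n,t}(\boldsymbol\theta)-\mathcal L(f^*(\mathbf x_t),y_t)\big]\le\sum_{t,\tau}\big(K_1|\alpha_\tau|+TK_2|\alpha_t\alpha_\tau|\big)|Z_{t\tau}|\le LTC\,\bar Z,$$

where, by (11), $\bar Z$ is a convex combination of the $|Z_{t\tau}|$ with nonrandom weights. So (13) holds whenever $\bar Z\le\epsilon$. Since $\bar Z\le2$, we may assume $\epsilon\le2$.

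By (2), each $Z_{t\tau}$ is the mean of $D$ independent copies of $V=\cos\mathbf v^\top\boldsymbol\Delta-\kappa_n(\boldsymbol\Delta)$, for some $\|\boldsymbol\Delta\|\le2$. Here $\mathbb EV=0$ and $|V|\le2$. The bounds $|\cos x|\le1$ and $|1-\cos x|\le|x|$ give $\mathbb EV^2\le\nu:=\min\{1,4\sigma_n^2\}$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\epsilon V/4}\le e^{\nu\epsilon^2/16}$. Put $a=D\epsilon^2/16$. Jensen's inequality, independence, and convexity of the exponential give

$$\mathbb E\cosh(D\epsilon\bar Z/4)\le\max_{t,\tau}\mathbb E\cosh(D\epsilon Z_{t\tau}/4)\le e^{\nu a}\le1+\nu(e^a-1).$$

Moreover,

$$\cosh4a-1=\tfrac12(e^{2a}-e^{-2a})^2\ge\tfrac12e^{2a}(e^a-1)^2\ge\tfrac12ae^{2a}(e^a-1).$$

Markov's inequality, applied to $\cosh(D\epsilon\bar Z/4)-1$, now yields

$$\Pr(\bar Z>\epsilon)\le\frac{\nu(e^a-1)}{\cosh4a-1}\le\frac{2\nu}ae^{-2a}=\frac{32\nu}{D\epsilon^2}e^{-D\epsilon^2/8}.$$

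This proves (12). Finally, (13) implies (9) term by term, and (12) is at least (10) because $32\nu/D\le2^7\sigma_n^2$ and $8\le4d+8$. ∎

## C. Proof of Theorem 3

### C.1. Case (i)

Let the inputs $x_t$ be independent and uniform on $\{-1,1\}$, and let $y_t=0.9x_t$. A fixed sequence is extracted at the end. The loss is $(\boldsymbol\theta^\top\mathbf z_n(x_t)-y_t)^2+30\|\boldsymbol\theta\|^2$. Assume $\eta\le1/62$.

**The conditions hold.** Under either gradient rule, each step has some size $\eta'\le\eta$. It maps $\boldsymbol\theta$ to a vector of norm at most $(1-60\eta')\|\boldsymbol\theta\|+1.8\eta'$. The iterates therefore stay in the ball of radius $0.03$, where losses lie in $[3/4,1]$ and gradients have norm at most $4$.

The optimality condition for $f_n^*$ gives $\alpha_t=(y_t-f_n^*(x_t))/(30T)$. Comparison with the zero function bounds the mean squared residual by $0.81$. Hence the coefficient sum is at most $0.03$.

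**The worse kernel is selected linearly often.** Number the kernels so that $k_1:=\kappa_1(2)<k_2:=\kappa_2(2)$. Let $I_t$ be the selected kernel, and write $a=p_{t,1}^{(2)}$ and $a'=p_{t,2}^{(2)}$.

If the two nodes draw different kernels, (4) selects the node holding kernel 2 with probability $a$. Thus $\Pr_t(I_t=2)\ge a^2$. Splitting according to whether node 1, node 2, or both draw kernel 2 gives

$$\mathbb E_t\xi_2=\frac{a(1-a')a}{a^2+(1-a)a'}+\frac{(1-a)a'a}{(1-a)a+aa'}+\frac{2aa'}{a+a'}\le3.\tag{15}$$

Let $Y_t=\ln(w_{1,t}/w_{2,t})$. Its increment is $\gamma(\xi_2l_2-\xi_1l_1)$, with $l_m$ as in Appendix A. By (15), the conditional drift of $Y_t^+=\max\{Y_t,0\}$ is always at most $3\gamma$.

Suppose now that $a\le1/32$. Then $\omega_2\le a'\le a$. Also $2a^2\le a'$, since $2a^2-a'$ is convex in $\omega_2$ and vanishes at $\omega_2=0$ and $\omega_2=1/2$. The three terms of (15) are therefore at most $1/2$, $a$ and $a$. In addition, $\mathbb E_t\xi_1\ge\Pr_t(I_t=1)\ge1-2a$.

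In this regime $Y_t\ge\ln31$ and $q_{1,t}\ge1/2$, so $Y_{t+1}>0$. The drift of $Y_t^+$ is then at most

$$\gamma\big[\tfrac12+2a-\tfrac34(1-2a)\big]\le-\gamma/8.$$

Let $B$ be the expected number of rounds with $a>1/32$. Then

$$0\le\mathbb EY_{T+1}^+\le3\gamma B-\gamma(T-B)/8,$$

so $B\ge T/25$. Consequently $\sum_t\Pr(I_t=2)\ge T/25600$.

**Each such selection is costly.** Consider any unit-norm feature map with $\langle\mathbf z(1),\mathbf z(-1)\rangle=k$. The vectors $\boldsymbol\phi_\pm=(\mathbf z(1)\pm\mathbf z(-1))/2$ are orthogonal, and $\|\boldsymbol\phi_-\|^2=(1-k)/2$. The expected loss on a fresh sample is

$$(\langle\boldsymbol\theta,\boldsymbol\phi_-\rangle-0.9)^2+\langle\boldsymbol\theta,\boldsymbol\phi_+\rangle^2+30\|\boldsymbol\theta\|^2.$$

Its minimum is $F(k)=48.6/(61-k)$, which is strictly increasing and $1$-Lipschitz on $[-1,1]$.

In particular, a fixed function in $\mathcal H_1$ has expected loss $F(k_1)$. The RF value $\hat k_n=\mathbf z_n(1)^\top\mathbf z_n(-1)$ satisfies $\mathbb E|\hat k_n-k_n|\le D^{-1/2}$. The input $x_t$ is independent of the features, the current iterates and $I_t$. Averaging over data and features therefore gives

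$$\mathbb E\mathcal R_T\ge\frac{(F(k_2)-F(k_1))\,T}{25600}-\frac{2T}{\sqrt D}.$$

Take $D=T^2$. For some $c>0$ and all large $T$, there is then a fixed data sequence on which the mean of $\mathcal R_T$ is at least $cT$. As $\mathcal R_T\le T$, it follows that $\Pr(\mathcal R_T>cT/2)\ge c/2$.

With the stated tuning, the right side of (9) is $\mathcal O(T^{5/6})$ and (10) tends to $1$. So the bound fails. The regret defined through conditional expectations has the same mean and is also at most $T$, so the argument covers it too. ∎

### C.2. A Common Setting for Cases (ii) and (iii)

Take $J=1$, $d=N$, $\lambda=0$, and $\kappa_n(\boldsymbol\Delta)=\cos(\pi\Delta_n/2)$. The cost is $\psi(\hat y-y)$, where $\psi(r)=r^2/2$, or $\psi(r)=\sqrt{r^2+\delta^2}$ with $0<\delta\le1/8$.

The frequencies are $\pm(\pi/2)\mathbf e_n$. For every draw of the features, learner $n$ therefore predicts

$$s_n\sin(\pi x_n/2)+c_n\cos(\pi x_n/2),$$

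where $(s_n,c_n)$ are orthonormal coordinates of its iterate and $x_n$ is the $n$-th coordinate of the input. In particular, $\mathcal R_T$ depends neither on the features nor on $D$.

A *phase* $(\boldsymbol\rho,h)$, with $|h|\le1/3$, produces independent samples $(\mathbf x,y)=\pm(\mathbf e_k,h)$. The index $k$ has law $\boldsymbol\rho$, and the sign is uniform. We write $(k,h)$ when $\boldsymbol\rho$ is concentrated at $k$.

If $\eta\sup\psi''\le1$, each update moves one coordinate toward $\pm h$ without overshooting. Hence $|s_n|,|c_n|\le1/3$, and (a2) holds on the ball of radius $1/2$ with $L=1$. Each $f_n^*$ can be chosen with coordinates in the same range, so its coefficient sum is at most $2/3$.

We measure regret against $f^\circ(\mathbf x)=\frac14\sin(\pi x_1/2)\in\mathcal H_1$. This can only underestimate the regret against $f^*$.

**Mean dynamics.** We use the ODE method of stochastic approximation (Kushner & Yin, 2003). Put $X_n=\ln w_{n,t}+\eta\sum_{\tau<t}\psi(y_\tau)$, and let each round last $\eta$ units of time. The drift of $c_n$ vanishes at $c_n=0$, so the mean dynamics are

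$$c_n\equiv0,\qquad\dot s_n=\rho_nr_n\psi'(h-s_n),\qquad\dot X_n=\rho_n[\psi(h)-\psi(h-s_n)].\tag{16}$$

Here $r_n=q_n$ for the printed gradient step, and $r_n=q_0$ under (r3).

To justify (16), fix $\eta_e$ and a schedule of finitely many phases on $[0,K]$. Adjoin $\eta$ times the cumulative regret to the state $(\mathbf s,\mathbf c,\mathbf X)$. Each increment is $\eta$ times a bounded vector, whose conditional mean is a Lipschitz function of the state within each phase.

Over $T=\lfloor K/\eta\rfloor$ rounds, the martingale part has $L^2$ norm $\mathcal O(\sqrt\eta)$, and the discretization error is $\mathcal O(\eta)$. By Grönwall's inequality, the expected distance from the ODE solution is $\mathcal O(\sqrt\eta)$. All switching times below are computed from this deterministic solution, so the data do not depend on the learner's draws.

**Reduction.** It suffices to find $\eta_e$ and a schedule whose regret under (16) up to time $K$ is at least $cK-\mathcal O(1)$, for some $c>\eta_e$.

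Indeed, as $\eta\to0$, the right side of (9) multiplied by $\eta$ tends to

$$\ln N+\frac{N(1+\epsilon)C^2}{2\eta_e^2}+(\eta_e+\epsilon C)K.$$

Given $C$, choose $\epsilon$ with $\eta_e+\epsilon C<c$, then $K$ large, then $\eta$ small. By averaging, some fixed data sequence violates (9), and it does so for every draw of the features. Finally, choose $D$ large enough that (10) is positive.

### C.3. Case (ii)

Take $N=3$, $M=2$, and $\psi(r)=\sqrt{r^2+\delta^2}$. For $k=1,2,3$, run phase $(k,1/3)$ until $s_k=1/4$, which takes finite time. Afterwards keep $h=1/4$. Then $\mathbf s$ is constant and $\dot{\mathbf X}=g\boldsymbol\rho$, where $g=\psi(1/4)-\psi(0)\in[1/8,1/4]$.

Let $\mathbf Y=(X_1-X_3,X_2-X_3)$. The choices $\boldsymbol\rho=(1,0,0)$ and $(0,\frac12,\frac12)$ move $\mathbf Y$ in the two directions along its first axis, and the second axis is treated symmetrically. Hence $\mathbf Y$ can follow any axis-parallel path at speed at least $1/16$.

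Let $\pi_n(\mathbf Y)$ be the expected coefficient of learner $n$ in the printed rule (5), with $\bar w_n=0$ for $n\notin\mathcal S_t$. On input $\pm\mathbf e_k$ the prediction is $\pm\bar w_k/4$. Since $|r|\le\psi(r)\le|r|+\delta$, the regret rate is at least

$$\frac14\Big(\rho_1-\sum_n\pi_n\rho_n\Big)-\delta=\frac1{4g}\big(\dot Y_1-\pi_1\dot Y_1-\pi_2\dot Y_2\big)-\delta.\tag{17}$$

At $\eta_e=0$, two independent draws give

$$\pi_n=2\sum_m\frac{\omega_n^2\omega_m}{\omega_n+\omega_m},\qquad\frac{\partial\pi_1}{\partial Y_2}=-2\omega_2\pi_1+\frac{2\omega_1^3\omega_2}{(\omega_1+\omega_2)^2},$$

and symmetrically for $\partial\pi_2/\partial Y_1$. At $\boldsymbol\omega=(\frac16,\frac13,\frac12)$ we find $\pi_1=\frac{23}{216}$, $\pi_2=\frac{43}{135}$, and

$$\frac{\partial\pi_1}{\partial Y_2}=-\frac{19}{324}\ne-\frac{23}{405}=\frac{\partial\pi_2}{\partial Y_1}.$$

By Green's theorem and continuity in $\eta_e$, there are an oriented axis-parallel rectangle and $\Gamma>0$ such that

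$$\oint(\pi_1\,dY_1+\pi_2\,dY_2)\le-\Gamma$$

for all small $\eta_e$. Neither $\Gamma$ nor the perimeter $P$ depends on $\delta$.

Move $\mathbf Y$ to this rectangle and traverse it repeatedly. Each lap lasts at most $16P$ and, by (17), adds regret at least $\Gamma-16P\delta$. For small $\delta,\eta_e<\Gamma/(32P)$, the average regret rate exceeds $\eta_e$. The reduction applies. ∎

### C.4. Case (iii)

Take $N=2$, $M=1$, $\psi(r)=r^2/2$, and $\eta_e=e^{-H}$ with $H\ge1$. Put $Y=X_1-X_2$, so that

$$q_1=1-q_2=(1-\eta_e)\frac{e^Y}{1+e^Y}+\frac{\eta_e}2.$$

In phase $(k,h)$, only learner $k$ moves, with $\dot s_k=q_k(h-s_k)$ and $\dot X_k=hs_k-s_k^2/2$.

First run phase $(2,1/3)$ until $s_2=1/4$. Here $q_2\ge1/2$ and $0\le\dot X_2\le1/18$, so this takes time at most $6$ and leaves $Y\ge-1/3$. Then run phase $(2,1/4)$ until $Y=-H$. From the state $(Y,s_1,s_2)=(-H,0,1/4)$, repeat the following cycle.

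1. **Run phase $(1,1/4)$ until $Y=1$.** The duration $\tau$ is finite, since $\dot Y$ increases from $0$. While $Y\le1-H$, we have $q_1\le4e^{-H}$. At elapsed time $t$, this gives $s_1\le e^{-H}t$ and $Y+H\le e^{-H}t^2/8$. Hence $\tau\ge e^{H/2}$. The regret rate is $1/32-q_1\dot Y$, so this phase adds regret at least $\tau/32-(H+1)$.

2. **Run phase $(1,-1/4)$ until $s_1=0$.** Here $s_1\le1/4$ and $-3/32\le\dot Y\le0$. For up to two units of time, therefore, $Y>0$, $q_1\ge1/2$ and $\dot s_1\le-1/8$. So this phase lasts at most $2$.

3. **Run phase $(2,1/4)$ until $Y=-H$.** Here $\dot Y=-1/32$, so this phase lasts at most $32(H+1)$.

The cycle returns exactly to its initial state. The regret rate is at least $-1$ throughout. Hence the average rate over a cycle is at least

$$\frac{\tau/32-33H-35}{\tau+32H+34}$$

once the numerator is positive. Since $\tau\ge e^{H/2}$, this tends to $1/32$ as $H\to\infty$, while $\eta_e\to0$. The reduction applies for large $H$. ∎
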